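\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\quad}

\begin{document}

\pagestyle{plain}

\title{The Structure of Graphs Balanced for\\ Three or More Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Each of $k$ players puts a facility on a vertex of an $n$-vertex graph, and every vertex gives one unit of score to its nearest facility, with ties split evenly. David and Talmon call the graph \emph{$z$-balanced} if, in every placement, all scores are within $z$ of $n/k$ (up to rounding).
For every fixed $k\ge3$, we characterize the graphs that are $o(n)$-balanced for each number of players from $2$ to $k$. They are exactly the graphs with a radius $r$ such that every vertex has all but $o(n)$ vertices at distance $r$ or $r+1$, and the balls of radius $r$ are asymptotically of equal density and $(k-1)$-wise independent. We assume nothing about degrees, diameter or expansion, and the errors on the two sides are polynomially related. Balancedness for exactly $k$ players forces the same structure unless almost all pairs of vertices are at one distance.
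We also show, for all $n>k\ge3$, that the only graphs on which every score is always exactly $n/k$ are the complete graphs, the empty graphs, and the complete multipartite graphs with parts of size $k$.
As applications, for fixed $k\ge3$, dense $o(n)$-balanced graphs remain so when edges are deleted at random at a constant rate, and no sequence of graphs is $o(n)$-balanced against adversarial tie-breaking.
\end{abstract}

\section{Introduction}\label{section:introduction}

Suppose that $k$ players open facilities on distinct vertices of a graph $G$. Every vertex is a customer with one unit of demand, which it divides evenly among its nearest facilities, and the \emph{score} of a player is the demand that he or she receives. This is the payoff of the \emph{Voronoi game on graphs}~\cite{durr,feldmann,gerbner}, which is usually studied from the side of the players.

David and Talmon~\cite{dt} proposed to study it from the side of a designer, who builds the network without knowing where the facilities will be. They call $G$ \emph{$z$-balanced} if, in every placement, each score is within $z$ of the fair share $n/k$, up to rounding. They set out to identify the balanced graphs, and gave conditions under which random graphs and spectral expanders are balanced. They also found an expander which is not. So random graphs owe their balancedness to something other than expansion alone, and their work leaves open what this is.

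We answer this question for three or more players. Balancedness constrains only the sizes of Voronoi cells, but it turns out to dictate the distribution of the distances themselves. For fixed $k\ge3$, a graph is $o(n)$-balanced for up to $k$ players if and only if, seen from a random customer, the distances to the vertices behave asymptotically like $(k-1)$-wise independent tosses of a single biased coin, whose faces are two consecutive values $r$ and $r+1$.

Most other work on equal Voronoi cells asks for one good placement~\cite{conroy,ducoffe,honiden}. For two players, the connected graphs on which every placement is an exact draw are the \emph{highly distance-balanced} graphs of Miklavi\v{c} and \v{S}parl~\cite{ms}, who determined those of diameter two and the bipartite ones of diameter three. This class contains all distance-regular graphs and all connected Cayley graphs of abelian groups. (Contrary to a remark in~\cite{dt}, it does not contain all vertex-transitive graphs~\cite{ms}.) Graphs whose distances concentrate on one value, or on two consecutive values, were introduced by Alon, Demaine, Hajiaghayi and Leighton~\cite{adhl} for network creation games, and were studied further by Lavrov, Loh and Messegu\'e~\cite{llm}. Balancedness can also be read as saying that the ranking of the vertices by a random customer is approximately min-wise independent~\cite{bcfm} on sets of size $k$. Our main theorem is in the spirit of the equivalences of Chung, Graham and Wilson~\cite{cgw}, but it applies to sparse graphs too, and the quasirandom object is a power of the graph. We know of no earlier characterization, exact or approximate, for three or more players.

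\para{Initial Observations.}
There are two simple ways to be balanced. In the first, every vertex has almost all the others at one and the same distance, so that almost every customer is shared by all the players. The traversal algorithm of~\cite{dt} checks for this. In the second, many customers have strict preferences, but these average out. This happens in a random graph of density $1/2$, where distances are $1$ or $2$ and neighborhoods are independent.

Independence matters. The graph $K_{n/2,n/2}$ has the same distribution of distances, yet if two players choose one side and a third player chooses the other, then the third gets about $n/2$. The number of players matters too. A long cycle is exactly balanced for two players, although its distances are spread over about $n/2$ values.

\para{Overview of the Paper.}
Section~\ref{section:preliminaries} defines \emph{layered} graphs, which include both kinds of balanced graphs above. Section~\ref{section:balanced} contains the main result, Theorem~\ref{thm:main}: for fixed $k\ge3$, being balanced for up to $k$ players is equivalent to being layered, with polynomially related errors. The single number $k$ of players already forces this structure, except when almost all pairs are at one distance. Proposition~\ref{prop:flat} shows that the exception is real.

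In Section~\ref{section:perfect} we list all graphs with $n>k\ge3$ on which the scores are always exactly equal. Section~\ref{section:consequences} returns to three topics of~\cite{dt}, for fixed $k\ge3$. We construct expanders which are balanced for up to $k$ players but not for $k+1$. We show that all dense balanced graphs are robust to noise, and that this fails at every vanishing density. We also rule out balancedness under adversarial tie-breaking. Section~\ref{section:algorithms} derives two recognition algorithms, and Section~\ref{section:outlook} lists open problems.

\section{Preliminaries}\label{section:preliminaries}

\noindent\textbf{General conventions.}\quad
Graphs are finite, simple and unweighted, with vertex set $V$, $n$ vertices and $m$ edges. Constants in $O(\cdot)$ depend only on $k$. A statement involving $o(\cdot)$ refers to a sequence of graphs with $n\to\infty$.

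\para{Distances and balls.}
We write $d(u,v)$ for the distance between $u$ and $v$, which is $\infty$ if they are in different components. The ball of radius $j$ is $N_j(u)=\{x: d(u,x)\le j\}$, and $b_j(u)=|N_j(u)|/n$ is its density. Thus $N_{-1}(u)=\emptyset$ and $N_\infty(u)=V$. For nonempty $S,T\subseteq V$, let $e_j(S,T)$ be the fraction of the pairs in $S\times T$ at distance at most $j$, and let $p_j=e_j(V,V)$.

\para{Shares, scores, and balancedness.}
A \emph{placement} for $k\le n$ players is a set of $k$ vertices. For $u\notin W$, the \emph{share} $s_x(u;W)$ of the customer $x$ which $u$ wins against $W$ is $0$ if some vertex of $W$ is closer to $x$ than $u$ is. Otherwise it is $1/(1+i)$, where $i$ vertices of $W$ are exactly as close as $u$. The \emph{score} of $u$ in the placement $W\cup\{u\}$ is $\sum_x s_x(u;W)$.

As in~\cite{dt}, $G$ is \emph{$z$-balanced for $k$ players} if every score in every placement lies between $\lfloor n/k\rfloor-z$ and $\lceil n/k\rceil+z$. We call $G$ \emph{perfectly balanced} if every such score equals $n/k$. When $k$ divides $n$, this is the same as being $0$-balanced.

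\para{Layered graphs.}
The following definition describes the structure that we will find. We use the convention $\infty+1=\infty$.

\begin{definition}\label{def:layered}
A graph is \emph{$(t,\eta)$-layered} if there are $r\in\{0,1,2,\ldots\}\cup\{\infty\}$ and $p\in[0,1]$ such that the following hold.
\begin{enumerate}[label=\textup{(L\arabic*)},leftmargin=*]
\item For every vertex $u$, at most $\eta n$ vertices $x$ have $d(u,x)\notin\{r,r+1\}$.
\item For every $T\subseteq V$ with $1\le|T|\le t$, the size of $\bigcap_{u\in T}N_r(u)$ is within $\eta n$ of $p^{|T|}n$.
\end{enumerate}
\end{definition}

A graph is \emph{$\eta$-distance-uniform}~\cite{adhl,llm} if, for some $r$, every vertex has all but at most $\eta n$ vertices at distance exactly $r$. Such a graph is $(t,t\eta)$-layered for every $t$, with $p=1$. We call a graph \emph{$\eta$-flat} if it has the weaker property that all but at most $\eta n^2$ ordered pairs are at one distance.

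\section{Balanced Graphs}\label{section:balanced}

This section proves that balancedness for up to $k$ players is equivalent to being layered.

\begin{theorem}\label{thm:main}
For every $k\ge3$ there is a constant $C$ with the following property. Let $G$ be a graph with $n\ge k$ vertices, let $z\ge0$, and put
\[
 \eta=C\Big(\frac{z+1}{n}\Big)^{1/(16(k+1))}.
\]
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $G$ is $z$-balanced for $k$ players, then it is $(k-1,\eta)$-layered or $\eta$-flat.
\item If $G$ is $z$-balanced for $k$ players and also for $\ell$ players, for some $2\le\ell<k$, then it is $(k-1,\eta)$-layered.
\item Conversely, if $G$ is $(k-1,\gamma)$-layered for some $\gamma\ge0$, then it is $C\gamma n$-balanced for $\ell$ players, for every $2\le\ell\le k$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For fixed $k\ge3$, a graph is $o(n)$-balanced for every number of players from $2$ to $k$ if and only if it is $(k-1,o(1))$-layered. It is $z$-balanced for all numbers of players from $2$ to $n$, with a single $z=o(n)$, if and only if it is $(t,o(1))$-layered for every fixed $t$.
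\end{corollary}

\begin{proof}
Only the last ``if'' is not immediate from the theorem. Adding opponents never increases a score. So, for each fixed $k$, all scores in all placements of more than $k$ facilities lie between $0$ and $n/k+o(n)$. Now let $k\to\infty$ slowly.
\qed\end{proof}

The proof of Theorem~\ref{thm:main} combines two arguments. A local argument (Section~\ref{section:paths}) shows that few shortest routes can begin with any given three edges, which is useful where degrees are small. A second-moment argument (Section~\ref{section:mixing}) shows that every power of $G$ satisfies a mixing lemma, which is useful where degrees are large. Together they imply that, once a single ball has linear size, almost all balls of the next radius cover almost the whole graph (Section~\ref{section:layers}).

\subsection{Monotone Paths}\label{section:paths}

In this subsection $G$ is connected, $k\ge3$, and every score in every placement of $k$ facilities is within $\zeta$ of $n/k$. One may take $\zeta=z+1$ for a $z$-balanced graph and $\zeta=0$ for a perfectly balanced one.

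\begin{lemma}\label{lem:cyclic}
Let $v_1v_2v_3$ be a path. Put $\sigma_x=1$ if $d(x,v_1)<d(x,v_2)<d(x,v_3)$, put $\sigma_x=-1$ if both inequalities are reversed, and put $\sigma_x=0$ otherwise. Then, for every set $W$ of $k-2$ vertices outside the path,
\[
 \Big|\sum_x\sigma_x\,s_x(v_2;W)\Big|\le6\zeta .
\]
\end{lemma}

\begin{proof}
Let $\delta_x(u,v)=s_x(u;W\cup\{v\})-s_x(v;W\cup\{u\})$. Its sum over $x$ is a difference of two scores, so it has absolute value at most $2\zeta$. It therefore suffices to show that
\begin{equation}\label{eq:cyclic}
 \delta_x(v_1,v_2)+\delta_x(v_2,v_3)+\delta_x(v_3,v_1)=\sigma_x\,s_x(v_2;W).
\end{equation}
The value of $\delta_x(u,v)$ is $s_x(u;W)$ if $u$ is closer to $x$ than $v$ is, $-s_x(v;W)$ if $v$ is closer, and $0$ if they are tied. For fixed $x$ and $W$, it is thus an antisymmetric function of the two distances. Hence both sides of~\eqref{eq:cyclic} vanish if two of the three distances are equal.

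If the distances are distinct, then $v_2$ has the middle one, since it is adjacent to $v_1$ and $v_3$. When $\sigma_x=1$, the left side is $s_x(v_1;W)+s_x(v_2;W)-s_x(v_1;W)$. When $\sigma_x=-1$, it is $-s_x(v_2;W)-s_x(v_3;W)+s_x(v_3;W)$.
\qed\end{proof}

The sum in Lemma~\ref{lem:cyclic} has terms of both signs. By comparing two choices of $W$ we obtain a sum with no cancellation.

\begin{lemma}\label{lem:path}
Suppose that $\zeta<n/k-1$. Then $G$ has minimum degree at least $k$, and for every path $v_0v_1v_2v_3$, at most $12k\zeta$ customers $x$ satisfy
\begin{equation}\label{eq:monotone}
 d(x,v_0)<d(x,v_1)<d(x,v_2)<d(x,v_3).
\end{equation}
\end{lemma}

\begin{proof}
As noted in~\cite{dt}, a facility on a vertex of degree less than $k$ can be surrounded by its opponents, and then it scores $1$. Since $1<n/k-\zeta$, there is no such vertex.

We may assume that some customer satisfies~\eqref{eq:monotone}, so $v_1$ and $v_3$ are not adjacent. Let $W$ consist of $k-2$ neighbors of $v_1$, including $v_0$ but not $v_2$. Let $W'$ consist of $k-2$ neighbors of $v_3$ other than $v_2$. Both sets avoid $v_1,v_2,v_3$, so Lemma~\ref{lem:cyclic} gives
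\[
 \sum_x\sigma_x\big(s_x(v_2;W')-s_x(v_2;W)\big)\le12\zeta .
\]
If $\sigma_x=1$, then no vertex of $W$ is farther from $x$ than $v_2$ is, and no vertex of $W'$ is closer. Hence $s_x(v_2;W)\le\frac1{k-1}\le s_x(v_2;W')$. If $\sigma_x=-1$, then the roles of $W$ and $W'$ are exchanged. So every term of the sum is nonnegative. A customer satisfying~\eqref{eq:monotone} has $\sigma_x=1$ and $s_x(v_2;W)=0$, and so contributes at least $\frac1{k-1}$.
\qed\end{proof}

\subsection{Mixing}\label{section:mixing}

In Sections~\ref{section:mixing} and~\ref{section:layers}, $G$ is connected and $z$-balanced for $k\ge3$ players, and $\eps=(z+1)/n$ is smaller than a suitable constant depending on $k$. In particular $1/n\le\eps$, and Lemma~\ref{lem:path} applies with $\zeta=\eps n$.

We first write shares as products. Let $X$ (a customer) and $Y$ (a facility) be uniform in $V$, and let $\tau$ be uniform in $[0,1]$, all independent. For a vertex $v$ and a nonempty set $S$, put
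\[
 I_v=\ind[d(X,v)>d(X,Y)]+\tau\,\ind[d(X,v)=d(X,Y)],
 \qquad I_S=\frac1{|S|}\sum_{v\in S}I_v .
\]
Since $\E\,\tau^i=1/(1+i)$, the average of $\prod_{v\in W}I_v$ over $\tau$ is $s_X(Y;W)$ whenever $Y\notin W$. Given nonempty sets $S_1,\ldots,S_{k-1}$, draw $Y_i$ uniformly and independently from $S_i$. Conditioning on $Y,Y_1,\ldots,Y_{k-1}$ and using balancedness, we get
\begin{equation}\label{eq:product}
 \Big|\E\prod_{i=1}^{k-1}I_{S_i}-\frac1k\Big|
 \le\eps+\Pr[\,Y,Y_1,\ldots,Y_{k-1}\text{ are not distinct}\,].
\end{equation}

The next lemma is an analogue of the expander mixing lemma~\cite{ac} which holds for all powers of $G$. The quantity $Q$ in its proof is a weighted form of the Cram\'er--von Mises statistic.

\begin{lemma}\label{lem:mixing}
For every $j\ge0$ and all nonempty $S,T\subseteq V$,
\[
 \frac{|T|}{n}\,\big|e_j(S,T)-p_j\big|^k=O\Big(\eps+\frac1{|S|}\Big).
\]
\end{lemma}

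\begin{proof}
Let $Q=\E\big[(I_S-I_V)^2I_V^{k-3}\big]$. Expand the square and apply~\eqref{eq:product} to each of the three terms. The main terms cancel, so $Q=O(\eps+1/|S|)$.

Condition on $X=x$. For $i\ge-1$, let $A_i$ and $B_i$ be the fractions of $S$ and of $V$, respectively, at distance greater than $i$ from $x$. With probability $B_{i-1}-B_i$ we have $d(x,Y)=i$, and then
\[
 (I_V,I_S)=(1-\tau)(B_i,A_i)+\tau(B_{i-1},A_{i-1}).
\]
So $I_V$ is uniform in $[0,1]$, and $I_S=\varphi(I_V)$, where $\varphi$ is the nondecreasing piecewise linear function through the points $(B_i,A_i)$.

Let $\Delta(x)=|A_j-B_j|=|e_j(S,\{x\})-e_j(V,\{x\})|$. Since $\varphi$ is nondecreasing and $\varphi(B_j)=A_j$, every $y$ between $A_j$ and $B_j$ satisfies $|\varphi(y)-y|\ge|A_j-y|$. On the middle third of this interval, both $|A_j-y|$ and $y$ are at least $\Delta(x)/3$. Therefore
\[
 \int_0^1(\varphi(y)-y)^2y^{k-3}\,dy\ge(\Delta(x)/3)^k ,
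\]
and so $\E\,\Delta(X)^k\le3^kQ$. Restricting this expectation to $X\in T$ and applying Jensen's inequality gives
\begin{equation}\label{eq:halfmixing}
 \frac{|T|}{n}\,\big|e_j(S,T)-e_j(V,T)\big|^k=O(\eps+1/|S|).
\end{equation}
Now apply~\eqref{eq:halfmixing} with $(T,V)$ in place of $(S,T)$, and multiply by $|T|/n$. This yields $\frac{|T|}n|e_j(T,V)-p_j|^k=O(\eps)$. Since $e_j(T,V)=e_j(V,T)$, the two estimates prove the lemma.
\qed\end{proof}

\subsection{Two Layers}\label{section:layers}

We now combine Lemmas~\ref{lem:path} and~\ref{lem:mixing}. The next bound holds at every vertex, whatever the degrees around it.

\begin{lemma}\label{lem:jump}
For every vertex $u$ and every $j\ge0$,
\[
 b_{j-1}(u)\,(1-p_j)^k=O(\eps^{1/8}).
\]
\end{lemma}

\begin{proof}
We may assume that $j\ge1$. For every vertex $v$ we have $e_j(N_1(v),N_{j-1}(v))=1$, so Lemma~\ref{lem:mixing} gives
\begin{equation}\label{eq:highdegree}
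 b_{j-1}(v)\,(1-p_j)^k=O(\eps+1/\deg v).
\end{equation}
Put $L=\eps^{-1/8}$. If $\deg u\ge L$ then we are done, so assume that $\deg u<L$.

Split the neighbors of $u$ into the set $H_1$ of those with degree at least $L^2$ and the set $R_1$ of the rest. Split the vertices which have a neighbor in $R_1$ into the set $H_2$ of those with degree at least $L^4$ and the set $R_2$ of the rest. Then $|H_1\cup R_1|\le L$ and $|H_2\cup R_2|\le L^3$.

Take $x\in N_{j-1}(u)$ and a shortest path from $u$ to $x$. One of the following holds.
\begin{enumerate}
\item The path contains some $v\in H_1\cup H_2$. Then $x\in N_{j-1}(v)$.
\item The customer $x$ is one of the at most $3L^3$ vertices in $\{u\}\cup R_1\cup R_2$.
\item The path begins $u,v,v',v''$ with $v\in R_1$ and $v'\in R_2$. There are at most $L\cdot L^2\cdot L^4=L^7$ such beginnings. By Lemma~\ref{lem:path}, applied to $v''v'vu$, each of them serves at most $12k\eps n$ customers.
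\end{enumerate}
Using~\eqref{eq:highdegree} for the first kind of customer, we find that $b_{j-1}(u)(1-p_j)^k$ is at most
\[
 L\cdot O(\eps+L^{-2})+L^3\cdot O(\eps+L^{-4})+3L^3/n+12kL^7\eps .
\]
Since $1/n\le\eps=L^{-8}$, this is $O(1/L)$.
\qed\end{proof}

Next we show that, in a balanced graph, the first condition of Definition~\ref{def:layered} implies the second.

\begin{lemma}\label{lem:independence}
Suppose that \textup{(L1)} holds with a finite radius $r$ and error $\gamma\ge\eps^{1/k}$. Then \textup{(L2)} holds with the same $r$, with $t=k-1$ and $p=p_r$, and with error $O(\gamma)$.
\end{lemma}

\begin{proof}
The mean of $b_r(X)$ is $p$. Lemma~\ref{lem:mixing}, applied to $V$ and the set $\{x:b_r(x)>p\}$ if it is nonempty, therefore gives $\E|b_r(X)-p|=O(\eps^{1/k})$. So the quantity $\xi=\gamma+|b_r(X)-p|$ has mean $O(\gamma)$.

Let $\beta_u=\ind[d(X,u)\le r]$. Fix a set $T$ of size $a$, where $1\le a\le k-1$, and consider
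\[
 M=\E\Big[I_V^{\,k-1-a}\prod_{u\in T}(I_V-I_u)\Big].
\]
Expanding the product gives $2^a$ expectations, half of them with a minus sign. Each is $1/k+O(\eps)$ by~\eqref{eq:product}. Hence $M=O(\eps)$.

We now evaluate $M$ in another way. The integrand is bounded by $1$ in absolute value. At a cost of $O(\gamma)$ we may thus ignore the customers $X$ for which some $u\in T$ has $d(X,u)\notin\{r,r+1\}$. Given $X$, condition (L1) at $X$ shows that $d(X,Y)=r$ with probability $p+O(\xi)$, and $d(X,Y)=r+1$ with probability $1-p+O(\xi)$. In these two cases we have, respectively,
\begin{align*}
 I_V&=1-(1-\tau)p+O(\xi), & I_u&=1-(1-\tau)\beta_u,\\
 I_V&=\tau(1-p)+O(\xi), & I_u&=\tau(1-\beta_u).
\end{align*}
Up to $O(\xi)$, the factor $I_V-I_u$ is $(1-\tau)(\beta_u-p)$ in the first case and $\tau(\beta_u-p)$ in the second. It follows that
\[
 M=\kappa_a(p)\,\E\prod_{u\in T}(\beta_u-p)+O(\gamma),
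\]
where
\[
 \kappa_a(p)=p\int_0^1(1-\tau)^a\big(1-(1-\tau)p\big)^{k-1-a}d\tau+\frac{(1-p)^{k-a}}{k}.
\]
The function $\kappa_a$ is continuous and positive on $[0,1]$, so it is bounded below by a positive constant depending only on $k$. Hence $\E\prod_{u\in T}(\beta_u-p)=O(\gamma)$ whenever $1\le|T|\le k-1$. Writing $\beta_u=p+(\beta_u-p)$ and expanding, we get $\E\prod_{u\in T}\beta_u=p^{|T|}+O(\gamma)$.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For parts (a) and (b) we may assume that $\eps=(z+1)/n$ is small, because both are trivial when $\eta\ge1$.

\para{Disconnected graphs.}
An unoccupied component contributes equally to all scores. A component $K$ with $i\ge1$ facilities contributes only to these, and on average $|K|/i$ to each. So the ratios $|K|/i$ of two occupied components differ by at most $2\eps n$.

Let $K$ be a largest component, let $K'$ be another one, and suppose that $|K|\ge k-1$. Placing $k-1$ facilities in $K$ and one in $K'$ gives $|K|\le(k-1)(|K'|+2\eps n)$. This is $O(\eps n)$ if $|K'|<k-1$. Otherwise, the opposite placement gives $|K|\le|K'|/(k-1)+2\eps n\le|K|/2+2\eps n$. In all cases $|K|=O(\eps n)$. So $G$ is $O(\eps)$-distance-uniform with $r=\infty$, and both (a) and (b) hold. In proving these two parts we may now assume that $G$ is connected.

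\para{Random opponents.}
Fix a vertex $u$ and a number $2\le\ell\le k$. Draw $X,Y_1,\ldots,Y_{\ell-1}$ uniformly and independently from $V$. Let $Z_u$ be the share of $X$ which $u$ wins against $Y_1,\ldots,Y_{\ell-1}$, where coinciding vertices count as separate facilities. A coincidence has probability $O(1/n)$. So if $G$ is $z$-balanced for $\ell$ players, then
\begin{equation}\label{eq:random}
 \E Z_u=1/\ell+O(\eps).
\end{equation}
Suppose further that $G$ is $\gamma$-flat, with common distance $\rho$. Let $f^-(u)$ and $f^+(u)$ be the fractions of vertices at distance less than $\rho$ and greater than $\rho$ from $u$. With probability $1-O(\gamma)$, all the $Y_i$ are at distance $\rho$ from $X$. Thus $\E Z_u=f^-(u)+(1-f^-(u)-f^+(u))/\ell+O(\gamma)$, and~\eqref{eq:random} becomes
\begin{equation}\label{eq:flat}
 (\ell-1)f^-(u)-f^+(u)=O(\gamma+\eps).
\end{equation}

\para{Parts (a) and (b).}
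Let $\theta=\eps^{1/(16(k+1))}$, so that $\eps^{1/8}=\theta^{2k+2}$. Let $r$ be the largest integer with $1-p_r\ge\theta$. It exists and is nonnegative, since $G$ is connected and $p_0=1/n$. Write $p=p_r$. By the choice of $r$ and Lemma~\ref{lem:jump},
\begin{equation}\label{eq:tails}
 1-p_{r+1}<\theta,\qquad b_{r-1}(u)=O(\theta^{k+2})\quad\text{for every }u .
\end{equation}

\medskip\noindent\textbf{Case 1: $p\le k(k+1)\theta$.}
By~\eqref{eq:tails}, $G$ is $O(\theta)$-flat with common distance $r+1$, which gives (a). Under the hypothesis of (b), Equation~\eqref{eq:flat} holds for two different numbers of players. Subtracting one from the other gives $f^-(u)=O(\theta)$, and then $f^+(u)=O(\theta)$, for every $u$. So $G$ is $O(\theta)$-distance-uniform, and hence $(k-1,O(\theta))$-layered.

\medskip\noindent\textbf{Case 2: $p>k(k+1)\theta$.}
We first show that all degrees are large. Fix $u$, and let it play against $k-1$ random opponents. Then
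\[
 Z_u\le\ind[d(X,u)\le r]+\frac1k\ind[d(X,Y_1)>r]+\sum_{i=1}^{k-1}\ind[d(X,Y_i)>r+1].
\]
Indeed, if the first term and the sum both vanish, then $Z_u=0$ unless all $k$ facilities are tied at distance $r+1$. Taking expectations and using~\eqref{eq:random} and~\eqref{eq:tails}, we get
\[
 b_r(u)\ge p/k-(k-1)\theta-O(\eps)\ge\theta .
\]
The ball $N_r(u)$ is covered by $u$ and the balls of radius $r-1$ around its neighbors (compare~\cite[Lemma~2.1]{llm}). So $\theta\le1/n+\deg u\cdot O(\theta^{k+2})$, which gives $1/\deg u=O(\theta^{k+1})$.

Let $T=V\setminus N_{r+1}(u)$. If $T$ is nonempty, then $e_r(N_1(u),T)=0$, and Lemma~\ref{lem:mixing} gives $p^k|T|/n=O(\theta^{k+1})$. Since $p>\theta$, we have $|T|=O(\theta n)$. Together with~\eqref{eq:tails}, this proves (L1) with error $O(\theta)$. Since $\theta\ge\eps^{1/k}$, Lemma~\ref{lem:independence} shows that $G$ is $(k-1,O(\theta))$-layered. This gives both (a) and (b).

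\para{Part (c).}
Let $P$ be a placement of $\ell\le k$ facilities, and let $X$ be a uniform customer. By inclusion and exclusion, for every $U\subseteq P$,
\[
 \Pr[P\cap N_r(X)=U]=\sum_{U\subseteq T\subseteq P}(-1)^{|T|-|U|}\Pr[T\subseteq N_r(X)].
\]
For $T\ne P$, the probability on the right is within $\gamma$ of $p^{|T|}$, by (L2). The term $T=P$ depends on $U$ only through $|U|$. So, up to $O(\gamma)$, the left side depends only on $|U|$.

By (L1), except with probability $k\gamma$, the vertices of $P\cap N_r(X)$ are at distance $r$ from $X$ and the other vertices of $P$ are at distance $r+1$. Consequently, permuting the coordinates of the vector $(d(X,u))_{u\in P}$ changes its distribution by $O(\gamma)$ in total variation. Exchanging two coordinates exchanges the corresponding shares, so any two scores differ by $O(\gamma n)$. Since the scores sum to $n$, each is $n/\ell+O(\gamma n)$.
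\qed

\begin{remark}
The proof of (c) uses nothing about the nearest-facility rule except its symmetry. Thus a graph which is $o(n)$-balanced for up to $k\ge3$ players is $o(n)$-balanced, for the same numbers of players, under \emph{every} rule that divides a customer's demand according to its distances to the facilities and treats the players symmetrically. For instance, customers may choose the second nearest facility, or the farthest, or weight the facilities by any positive function of the distance.
\end{remark}

The alternative in part (a) cannot be dropped. Equation~\eqref{eq:flat} allows a vertex to offset its sure wins by $k-1$ times as many sure losses, and this can happen. The construction is given in Appendix~\ref{appendix:proofs}.

\begin{proposition}\label{prop:flat}
For every fixed $k\ge3$ there are graphs which are $o(n)$-balanced for $k$ players, but are not $(1,o(1))$-layered and are not $o(n)$-balanced for any $\ell$ players with $2\le\ell<k$.
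\end{proposition}

\section{Perfectly Balanced Graphs}\label{section:perfect}

When no error is allowed we can list all the balanced graphs, even if $k$ grows with $n$. Besides the complete and the empty graphs, which were noted in~\cite{dt}, there is one more family.

\begin{theorem}\label{thm:perfect}
Let $n>k\ge3$. A graph on $n$ vertices is perfectly balanced for $k$ players if and only if it is complete, empty, or complete multipartite with all parts of size $k$.
\end{theorem}

\begin{proof}
Complete and empty graphs are perfectly balanced by symmetry. Let $G$ be any other perfectly balanced graph. We show that it is connected, then that it is complete multipartite, and finally we determine which part sizes work.

\medskip\noindent\textbf{Step 1.}
Suppose that $G$ is disconnected. Let $K$ be a largest component, so that $|K|\ge2$, and let $K'$ be another one. In every placement, all occupied components must have the same number of vertices per facility. If $|K'|\ge k$, then placing one facility in $K$ and $k-1$ in $K'$ violates this. If $|K'|<k$, then, since $n>k$, some placement fills $K'$ and occupies $K$ without filling it. This is also a violation.

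\medskip\noindent\textbf{Step 2.}
So $G$ is connected, and Lemma~\ref{lem:path} applies with $\zeta=0$. If $v_0v_1v_2v_3$ were a shortest path, then $x=v_0$ would satisfy~\eqref{eq:monotone}. Hence $G$ has diameter two. Also $n\ge k+2$, since $G$ has minimum degree at least $k$ and is not complete.

Let $v_1$ and $v_3$ be nonadjacent, with a common neighbor $v_2$, and let $U=V\setminus\{v_1,v_2,v_3\}$. In Lemma~\ref{lem:cyclic}, $\sigma_x$ is nonzero only for $x=v_1$ and $x=v_3$. The lemma thus says that
\[
 \frac1{1+|W\cap N_1(v_1)|}=\frac1{1+|W\cap N_1(v_3)|}
\]
for every $W\subseteq U$ of size $k-2$. So the function $\ind_{N_1(v_1)}-\ind_{N_1(v_3)}$ sums to zero over each such $W$. Since $1\le k-2<|U|$, exchanging one element of $W$ shows that this function is constant on $U$, and hence zero there. Nonadjacent vertices therefore have the same neighbors, and $G$ is complete multipartite.

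\medskip\noindent\textbf{Step 3.}
Consider any complete multipartite graph with at least two parts, of sizes $n_1,n_2,\ldots$, and a placement with $t_i$ facilities in part $i$. If only one part is occupied, then the scores are equal by symmetry. Otherwise, each free vertex of part $i$ is shared by the $k-t_i$ facilities outside that part. A facility in part $i$ then scores $1+\sum_{j\ne i}g_j$, where
\[
 g_j=\frac{n_j-t_j}{k-t_j}=1+\frac{n_j-k}{k-t_j}.
\]
The scores are equal exactly when $g_i$ is the same for all occupied parts. This always holds if all $n_i$ equal $k$, which proves that these graphs are perfectly balanced.

Conversely, any two parts of $G$ can be occupied together, so the numbers $n_i-k$ are all positive, all negative, or all zero. If they are positive, then the choices $(t_1,t_2)=(1,k-1)$ and $(k-1,1)$ give $n_1-k=(k-1)(n_2-k)$ and $n_2-k=(k-1)(n_1-k)$. This is impossible for $k\ge3$. If they are negative, then we may assume that $n_1\ge2$, as $G$ is not complete. Since $n>k$, some placement fills part $2$ and occupies part $1$ without filling it. Then $g_2=0<g_1$, a contradiction. So all parts have size $k$.
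\qed\end{proof}

\section{Expanders, Noise, and Ties}\label{section:consequences}

This section applies Theorem~\ref{thm:main} to the role of expansion, and to two directions proposed in the outlook of~\cite{dt}.

\para{Expanders.}
Expansion is not necessary for balancedness. Lavrov, Loh and Messegu\'e~\cite[Theorem~1.2]{llm} construct $O(1/\log n)$-distance-uniform graphs whose common distance is finite but as large as $2^{\Omega(\log n/\log\log n)}$, far beyond the diameter of an expander. These graphs are $o(n)$-balanced for all numbers of players. That expansion is not sufficient was shown in~\cite{dt}. In fact, the failure can be postponed to any prescribed number of players, so that no finite number of players implies balancedness for all.

\begin{theorem}\label{thm:hierarchy}
For every fixed $k\ge3$ there are graphs which are $o(n)$-balanced for every number of players from $2$ to $k$, but not for $k+1$ players. All their degrees are $(1/2+o(1))n$, and all their adjacency eigenvalues except the largest are $O(\sqrt n)$ in absolute value.
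\end{theorem}

\begin{proof}
Take a random graph with edge probability $1/2$, and fix a set $U=\{u_1,\ldots,u_k\}$. Delete the edges at $u_k$, and join $u_k$ to each $x\notin U$ which has an odd number of neighbors among $u_1,\ldots,u_{k-1}$.

A set $T$ of at most $k-1$ vertices misses some vertex of $U$. So each $x\notin T\cup U$ is adjacent to all of $T$ with probability $2^{-|T|}$, independently for different $x$. By the Chernoff bound (Appendix~\ref{appendix:facts}), with high probability every such $T$ has $(2^{-|T|}+o(1))n$ common neighbors. In particular the diameter is two. So the graph is $(k-1,o(1))$-layered with $r=1$ and $p=1/2$, and Theorem~\ref{thm:main}(c) applies.

The graph is not $o(1)$-flat. If it were $(k,o(1))$-layered, then we would need $r=1$ and $p=1/2+o(1)$. But the fraction of vertices adjacent to all of $U$ is $0$ or $2^{1-k}+o(1)$, according to the parity of $k$, and not $2^{-k}+o(1)$. By Theorem~\ref{thm:main}(a), the graph is not $o(n)$-balanced for $k+1$ players.

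Finally, the eigenvalue bound holds with high probability for the original random graph~\cite{fk}. We changed one row and one column of its adjacency matrix, which moves each eigenvalue by at most $\sqrt{2n}$.
\qed\end{proof}

\para{Noise.}
Let $G_q$ be obtained from $G$ by keeping each edge independently with probability $q$. David and Talmon view their result on random graphs as saying that complete graphs are robust to such noise, and they ask whether other balanced graphs are. Every dense one is, and the density assumption cannot be weakened.

\begin{theorem}\label{thm:noise}
Fix $k\ge3$ and $0<q<1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $G$ has $\Omega(n^2)$ edges and is $o(n)$-balanced for $k$ players, then with high probability $G_q$ is $o(n)$-balanced for every number of players from $2$ to $k$.
\item For every $\alpha=\alpha(n)\to0$ there are graphs $G$ with at least $\alpha n^2$ edges which are $o(n)$-balanced for all numbers of players, but such that, with high probability, some placement of $k$ facilities on $G_q$ has a score of $(q^2+o(1))n/k$.
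\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) here and (b) in Appendix~\ref{appendix:proofs}. By Theorem~\ref{thm:main}(a), $G$ is $(k-1,o(1))$-layered or $o(1)$-flat. If it is flat, then its common distance is $1$, so $f^-(u)=1/n$, and~\eqref{eq:flat} shows that all degrees are $n-o(n)$. If it is layered, then $r\in\{0,1\}$, and $r=0$ again means that all degrees are $n-o(n)$. In every case, therefore, $G$ is $(k-1,o(1))$-layered with $r=1$ and some $p=\Omega(1)$.

So every set $T$ with $1\le|T|\le k-1$ has $(p^{|T|}+o(1))n$ common neighbors. Each of them remains a common neighbor in $G_q$ with probability $q^{|T|}$, independently of the others. By the Chernoff bound, with high probability every such $T$ has $((pq)^{|T|}+o(1))n$ common neighbors in $G_q$. This includes all pairs, so $G_q$ has diameter at most two and is $(k-1,o(1))$-layered. Now apply Theorem~\ref{thm:main}(c).
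\qed\end{proof}

\para{Ties.}
David and Talmon also suggest breaking ties against balancedness. A long cycle withstands this for two players, since at most two customers are ever tied. With three or more players no graph does, because in a balanced graph most customers are typically tied.

\begin{theorem}\label{thm:ties}
Fix $k\ge3$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $G$ is $o(n)$-balanced for $k$ players, then in a uniformly random placement the expected fraction of customers with more than one nearest facility is at least $1-(1-1/k)^{k-1}-o(1)\ge5/9-o(1)$.
\item There is $\delta>0$ such that every sufficiently large graph has a placement of $k$ facilities, and an assignment of each customer to one of its nearest facilities, in which some score differs from $n/k$ by at least $\delta n$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both alternatives of Theorem~\ref{thm:main}(a), there is an $r$ such that all but $o(n^2)$ pairs are at distance $r$ or $r+1$. Up to an error of $o(1)$, we may draw the customer $X$ and the $k$ facilities independently, and assume that all $k$ distances lie in $\{r,r+1\}$. The nearest facility is then unique only if exactly one facility lies in $N_r(X)$. Given $X$, this has probability $k\,b_r(X)(1-b_r(X))^{k-1}\le(1-1/k)^{k-1}\le4/9$. This proves (a).

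If (b) fails, then there is a sequence of graphs on which all such assignments give scores $n/k+o(n)$. The even split is an average of assignments, so these graphs are $o(n)$-balanced. By (a), some placement has at least $n/2$ tied customers, so some facility takes part in at least $n/k$ ties. Letting it win all of them, or none of them, gives two scores that differ by at least $n/k$. This is a contradiction.
\qed\end{proof}

\section{Verifying Balancedness}\label{section:algorithms}

The problem \textsc{Unbalancedness} asks, given $G$, $k$ and $s$, whether some placement of $k$ facilities has a score below $s$. It is shown to be NP-hard in~\cite{dt}, using a threshold $s$ far below $n/k$. At the fair share itself, the problem is easy.

\begin{corollary}
For $k\ge3$ given as part of the input, \textsc{Unbalancedness} with $s=n/k$ can be decided in time linear in $n+m$, uniformly in $k$.
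\end{corollary}

\begin{proof}
The answer is no exactly when $G$ is perfectly balanced. This always holds for $n=k$. For $n>k$ we test for the three families of Theorem~\ref{thm:perfect}. For the last family, first check that $n\ge2k$ and that all degrees equal $n-k$. Then $m\ge n^2/4$, so there is time to check that the complement is a disjoint union of cliques.
\qed\end{proof}

The algorithms of~\cite{dt} may fail to certify a balanced graph, and their guarantees exclude the degrees $n^{1/i}$. By Corollary~\ref{cor:main}, conditions (L1) and (L2) form a certificate that misses no graph which is $o(n)$-balanced for up to $k$ players. For $k=3$ it can be checked in less time than it takes to list the placements. Below, $\omega>2$ is any exponent such that $n\times n$ matrices can be multiplied in time $O(n^\omega)$.

\begin{corollary}
There is a deterministic algorithm which, given a connected graph, runs in time $O(n^\omega\log n)$ and outputs a number $z$ such that the graph is $z$-balanced for two and for three players. If the input is $o(n)$-balanced for two and for three players, then $z=o(n)$.
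\end{corollary}

\begin{proof}
Compute all distances with Seidel's algorithm~\cite{seidel}. Pick a vertex $u$, and let $\rho$ be a most frequent distance from it. For each nonnegative $r\in\{\rho-1,\rho\}$, put $p=b_r(u)$ and find the least error with which (L1) and (L2) hold for $t=2$. One matrix product gives the sizes of all intersections of two balls. Let $\gamma$ be the least error found, and output $z=C\gamma n$. This is correct by Theorem~\ref{thm:main}(c).

If the graph is $(2,\eta)$-layered with $\eta<1/3$, then its radius is among those tried, and its density is within $\eta$ of $b_r(u)$. So $\gamma\le3\eta$, and the last claim follows from Theorem~\ref{thm:main}(b).
\qed\end{proof}

\section{Outlook}\label{section:outlook}

We close with three questions that our results do not settle.

\para{The right exponent.}
We have not tried to optimize the exponent $1/(16(k+1))$ in Theorem~\ref{thm:main}. Its best value would tell how much structure is forced on graphs which are $z$-balanced for very small $z$. In particular, we have not classified the $0$-balanced graphs when $k$ does not divide $n$, where rounding leaves some slack.

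\para{Many players and relative error.}
Corollary~\ref{cor:main} covers a growing number of players under the additive definition of~\cite{dt}. When $k$ grows, it is also natural to require scores of $(1+o(1))n/k$. Balls of size about $n/k$ then matter, and (L1) does not see them. Which graphs meet this stronger requirement?

\para{Two players.}
Both Lemma~\ref{lem:cyclic} and Lemma~\ref{lem:mixing} need a third player, and cycles show that Theorems~\ref{thm:main} and~\ref{thm:perfect} fail without one. Is there any structural description of the graphs which are $o(n)$-balanced for two players? How far from balanced can a vertex-transitive graph be?

\appendix

\section{Useful Facts}\label{appendix:facts}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:perfect} use none of the following results. They are needed only for the examples and applications.

\begin{theorem}[Chernoff bound, see~\cite{jlr}]
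If $Z$ is a binomial random variable with mean $\mu$, and $0<\delta\le1$, then $\Pr[|Z-\mu|\ge\delta\mu]\le2\exp(-\delta^2\mu/3)$.
\end{theorem}

\begin{theorem}[F\"uredi and Koml\'os~\cite{fk}]
With high probability, all adjacency eigenvalues of a random graph with edge probability $1/2$, except the largest, are $O(\sqrt n)$ in absolute value.
\end{theorem}

\begin{theorem}[Seidel~\cite{seidel}]
All distances in a connected, undirected, unweighted graph can be computed deterministically in time $O(n^\omega\log n)$.
\end{theorem}

\section{Missing Proofs}\label{appendix:proofs}

\subsection{Proof of Proposition~\ref{prop:flat}}

Take a vertex $h$, and split the other vertices into sets $A$, $B$ and $M$ of sizes $\frac{n}{2k}$, $\frac{(k-1)n}{2k}$ and $\frac n2$, up to $O(1)$. Join $h$ to all of $A$. Join each pair of the other vertices independently with probability $n^{-1/3}$, except that no edge joins $A$ to $B$. By the Chernoff bound, the following hold with high probability:
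\begin{enumerate}
\item every vertex other than $h$ has degree $o(n)$;
\item every two vertices other than $h$ have a common neighbor in $M$;
\item every vertex of $M$ has a neighbor in $A$.
\end{enumerate}
So every vertex other than $h$ has $n-o(n)$ vertices at distance exactly $2$. The distances from $h$ to $A$, $M$ and $B$ are $1$, $2$ and $3$, respectively, so (L1) fails at $h$.

Consider $\ell$ players, where $2\le\ell\le k$. The facilities not on $h$ have equal scores up to $o(n)$. A facility on $h$ scores
\[
 |A|+\frac{|M|}{\ell}+o(n)=\frac n{2k}+\frac n{2\ell}+o(n),
\]
which is $n/\ell+o(n)$ if and only if $\ell=k$.
\qed

\subsection{Proof of Theorem~\ref{thm:noise}(b)}

We attach the rooted tree used in~\cite[Theorem~3]{dt} to a denser random graph. Take a root, $\lfloor\sqrt n\rfloor$ \emph{middle} vertices adjacent to it, and $n-1-\lfloor\sqrt n\rfloor$ \emph{base} vertices. Divide the base into blocks of nearly equal size, one for each middle vertex, and join each middle vertex to its block. Join pairs of base vertices independently with probability $\max\{3\alpha,n^{-1/3}\}$.

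By the Chernoff bound, for large $n$ we can fix an outcome $G$ with the following properties. It has at least $\alpha n^2$ edges and maximum degree $o(n)$. Every two base vertices have at least $n^{1/3}/2$ common neighbors, and every base vertex has a neighbor in every block. Then every vertex is within distance $2$ of the whole base. So $G$ is $o(1)$-distance-uniform, and by Corollary~\ref{cor:main} it is $o(n)$-balanced for all numbers of players.

With high probability, every two base vertices still have a common neighbor in $G_q$. On the other hand, a base vertex remains within distance $2$ of the root only if both edges of its path through a middle vertex survive. With high probability a fraction $q+o(1)$ of the edges at the root survive, and so does a fraction $q+o(1)$ of the edges from each middle vertex to its block. Hence the root has $(q^2+o(1))n$ vertices at distance $2$.

Place one facility on the root and $k-1$ on base vertices. All but $o(n)$ customers are at distance exactly $2$ from each of the latter. The facility on the root therefore scores $(q^2+o(1))n/k$.
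\qed

\end{document}
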